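\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Covariance Completion for Graph Quilting without Low Rank:\\
Linear Error Growth and a Holonomy Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large neuronal populations are often recorded in overlapping patches, so that most pairs of neurons are never observed together. The entrywise guarantee of Chang, Zheng and Allen for this Graph Quilting problem requires a spiked covariance and deteriorates exponentially in the number of patches. We study how error accumulates when there is no low rank, no eigengap, and the patches differ from one another. For Gaussian data with variances at most one and $n$ samples per patch, we give a tuning-free estimator whose entrywise variance is at most $8/n$, however many overlaps it crosses. Its bias is controlled by a sum with one prediction error per overlap. Two lower bounds show that this linear growth is unavoidable in the worst case. The first treats fixed patches in any arrangement with sufficiently large overlaps, and matches the upper bound for every spectrum, apart from the leading eigenvalue and an additive $8/n$. The second treats a chain of $L$ overlaps of $m$ neurons, sampled from unknown distributions whose density ratios are bounded by any fixed constant greater than one. If $n\ge m$ and $L$ is at least a squared logarithm, the minimax mean squared error is $\min(1,L/m)$ up to a squared logarithm. The obstruction is a holonomy: cyclic changes in the composition of the patches rotate the latent factors in a way that the recordings do not reveal.
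\end{abstract}

\section{Introduction}

Functional connectivity is usually estimated from the covariance of simultaneously recorded neurons. A calcium imaging experiment often covers a volume of tissue in several sessions, each sharing some neurons with the next. Inferring a network on the whole volume from such data is the Graph Quilting problem of \citet{vinci2019}. The number of sessions grows with the volume, so a basic question is how many of them can be joined before the result becomes unreliable.

\citet{chang2022} proposed to complete the covariance matrix first and to estimate the graph afterwards. For a covariance equal to a low-rank matrix plus a known multiple of the identity, they bounded the entrywise error of the block singular value decomposition of \citet{bishop2014}. Their bound contains a factor $\xi^K$, where $\xi>1$ and $K$ is the number of patches. Their work also points to two features of the application. The empirical spectra are only approximately low-rank; indeed, cortical spectra can follow a slowly decaying power law \citep{stringer2019}. In addition, the patches are consecutive layers of tissue and cannot be treated as random samples of one population.

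Other work removes some of these restrictions. For a low-rank matrix with independent noise, \citet{zhou2023} align pairs of blocks, \citet{zhengtang2024} obtain entrywise limit theorems along chains, and \citet{zheng2026} synchronize all overlaps jointly. \citet{simchowitz2023} allow gradual spectral decay under a covariance domination condition, for a single missing block. \citet{waghmare2022} describe all positive semidefinite completions of a chain. They also estimate the canonical one, which in finite dimensions is the maximum determinant completion \citep{dempster1972,grone1984}. To our knowledge, no earlier work determines how the error in the \emph{true} covariance grows with the number of dissimilar patches when there is no low-rank model.

In this paper, we show that the growth is linear. Theorem~\ref{thm:upper} holds for every Gaussian covariance with variances at most one and every fixed chain of patches. It says that composing regularized regressions accumulates no variance, and accumulates bias at most additively. Theorem~\ref{thm:fixed} gives a matching lower bound for fixed patches with large enough overlaps, apart from the leading eigenvalue and a term $8/n$. It holds for every overlap graph, so parallel routes between two patches do not reduce the worst-case bias. Theorem~\ref{thm:shift} shows that nearly linear growth persists even if every type of neuron occurs in every patch in almost the same proportion. In that model, and up to a squared logarithm, the number of sessions that can be joined is the smaller of the overlap size and the number of samples per session.

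Several ingredients are borrowed. Composing regressions is the construction behind the canonical completion. We regularize it by averaged stochastic gradient descent \citep{polyak1992,bach2013}, and bound its bias by a version of the quantum union bound of \citet{gao2015}. The lower bounds use the geometric phase of \citet{pancharatnam1956} and \citet{berry1984}; \citet{dallariva2026} discusses holonomy in the alignment of evolving graph embeddings. The main new step is a coupling which shows that a hidden rotation is forgotten after logarithmically many sessions. It is similar in spirit to the contraction argument of \citet{oliveira2009} for Kac's walk.

Section~\ref{sec:main} introduces the estimator and states the three theorems. Section~\ref{sec:hubs} applies them to graph recovery, and Section~\ref{sec:disc} lists what remains open. All proofs are in the Supporting Information.

\section{Graph Quilting without Low Rank}\label{sec:main}

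We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Eigenvalues $\lambda_j$ and singular values $s_j$ are in decreasing order. The letters $c,C$ denote positive universal constants.

Let $X\sim\mathcal N(0,\Sigma)$ describe $p$ neurons, where $\Sigma$ is any positive semidefinite matrix with $\Sigma_{ii}\le1$. Each session records $n$ independent copies of the coordinates in one patch, and different sessions are independent. A \emph{seam} is a nonempty intersection of two patches. A \emph{route} is a sequence of distinct sessions, with patches relabeled $V_0,\dots,V_L$, such that $J_k=V_{k-1}\cap V_k$ is nonempty for $1\le k\le L$. A chain of $K$ patches has $L=K-1$. We estimate $\Sigma_{ij}$ for $i\in V_0$ and $j\in V_L$ by passing a surrogate for neuron $i$ from seam to seam.

\medskip
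\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm 1: Chained Regression}

\smallskip
(1) Let $u\in\mathbb R^p$ be the $i$th coordinate vector.

(2) For $k=1,\dots,L$, let $X_1,\dots,X_n$ be the samples of session $k-1$. Set $\beta_0=0$ and
\[
\beta_s=\beta_{s-1}+\frac{1}{16|J_k|}\bigl(u^\top X_s-\beta_{s-1}^\top X_{s,J_k}\bigr)X_{s,J_k},\qquad 1\le s<n.
\]
Replace $u$ by $n^{-1}\sum_{s=0}^{n-1}\beta_s$, viewed as a vector supported on $J_k$.

(3) Using the samples of session $L$, output $\tS_{ij}=n^{-1}\sum_{s=1}^n(u^\top X_s)X_{s,j}$.
\end{minipage}}
\medskip

Every step uses only recorded coordinates. No rank, noise level or penalty has to be chosen.

\subsection{Error of Chained Regression}

Fix any decomposition $\Sigma=\Gamma+\Psi$ with $\Gamma\succeq0$ and $\Psi\succeq0$ diagonal; the choice $\Psi=0$ is always allowed. Correspondingly, write $X$ as a common part $Z\sim\mathcal N(0,\Gamma)$ plus independent private noise. For a seam $J$, define
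\[
R_J=\Gamma-\Gamma_{\cdot,J}\Bigl(\Sigma_{J,J}+\frac{|J|}{n}\Id\Bigr)^{-1}\Gamma_{J,\cdot}.
\]
This matrix measures how well the seam predicts the common part:
\begin{equation}\label{eq:ridge}
\alpha^\top R_J\alpha=\min_\beta\Bigl\{\Var(\alpha^\top Z-\beta^\top X_J)+\frac{|J|}{n}|\beta|^2\Bigr\}.
\end{equation}

\begin{thm}[Guarantees for Chained Regression]\label{thm:upper}
Let $A\subset V_0$ and $A'\subset V_L$ be disjoint from each other and from $J_1,\dots,J_L$, and put $R=\sum_{k=1}^LR_{J_k}$. Then $\Var(\tS_{ij})\le 8/n$ for all $i\in A$ and $j\in A'$. Moreover, for all vectors $\alpha,\beta$,
\[
\bigl|\alpha^\top(\E\tS-\Sigma)_{A,A'}\,\beta\bigr|\le34\,(\alpha^\top R_{A,A}\alpha)^{1/2}(\beta^\top R_{A',A'}\beta)^{1/2}.
\]
\end{thm}

The variance bound is within a factor of four of the bound $2/n$ for a pair that is recorded together.

\begin{remark}[Spiked covariances]\label{rem:spiked}
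If $\Gamma$ and $\Gamma_{J,J}$ both have rank $r$ and $\Psi_{ii}\le\sigma^2$, then \eqref{eq:ridge} gives $(R_J)_{ii}\le(\sigma^2+|J|/n)/\lambda_r(\Gamma_{J,J})$. The bias is thus at most linear in $L$, with unknown and unequal noise variances. This bound does not vanish as $n\to\infty$, whereas methods that exploit an exactly spiked model are consistent. The next theorem shows that a floor is unavoidable when only prediction errors and spectra are constrained.
\end{remark}

\subsection{Minimax Error for Fixed Patches}

Let $V_1,\dots,V_K$ be fixed patches covering all neurons, such that every seam has at least $m$ elements. Suppose that the overlap graph, which joins two patches when they intersect, is connected. Let $L\ge1$ be the distance from $V_1$ to $V_K$ in this graph. Let $A$ and $A'$ each consist of $q\ge2$ neurons, recorded only in $V_1$ and only in $V_K$, respectively.

Given $\eta>0$ and $\mu_1\ge\dots\ge\mu_q\ge0$ with $\sum_j\mu_j\le1$, let $\mathcal C(\mu,\eta)$ be the set of covariances with $\Sigma_{ii}\le1$ such that, for $B\in\{A,A'\}$,
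\[
\lambda_j(\Sigma_{B,B})\le q\mu_j\ \text{ for all }j,\qquad \|(R_J)_{B,B}\|\le q\eta\ \text{ for all seams }J.
\]
Here $R_J$ is computed with $\Psi=0$. The second condition says that each seam predicts the target neurons down to the spectral level $\eta$.

\begin{thm}[Fixed Patches]\label{thm:fixed}
Suppose that $\eta\ge8/n$ and $m\ge C\bigl(|\{j:\mu_j>\eta\}|+\log K\bigr)$. Then
\[
c\sum_{j=2}^q\min(\mu_j,L\eta)^2\le\inf_{\widehat\Sigma}\sup_{\Sigma\in\mathcal C(\mu,\eta)}\frac{\E\|\widehat\Sigma-\Sigma_{A,A'}\|_F^2}{q^2}\le C\sum_{j=1}^q\min(\mu_j,L\eta)^2+\frac8n .
\]
Algorithm 1 along a shortest route attains the upper bound. The lower bound holds even if the covariance of every patch is known exactly.
\end{thm}

In the worst case, crossing $L$ seams therefore raises the resolution limit from $\eta$ to $L\eta$. For $\mu_j\propto j^{-a}$ with $a>1$, $L\eta\le\mu_2$ and $q$ large, both sums have order $(L\eta)^{2-1/a}$. The condition on $\eta$ is mild: an eigenvalue of $\Sigma_{A,A}$ of order $q$ already forces $\eta\ge c/n$.

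\subsection{Minimax Error under Bounded Shift}

The covariances used to prove Theorem~\ref{thm:fixed} have seams that miss some latent directions entirely. One might hope for much slower growth when all patches contain the same kinds of neurons. We now test this hope under a bounded density ratio.

A neuron is described by a loading vector $\xi$, of arbitrary and unknown finite dimension, and a private variance $\sigma^2$, with $|\xi|^2+\sigma^2\le1$. Thus
\[
\Sigma_{ij}=\ip{\xi_i}{\xi_j}+\sigma_i^2\mathbf 1\{i=j\}.
\]
The patches $V_0,\dots,V_L$ each contain at most $b$ neurons, only consecutive patches overlap, and each seam has $m$ neurons. All neurons are drawn independently. Two target neurons $i\in V_0$ and $j\in V_L$, outside the seams, have a reference law $\pi$. Each seam has its own law, and so do the remaining neurons of each patch. All these laws are unknown and have densities in $[1/\Lambda,\Lambda]$ with respect to $\pi$. Let $\mathcal R$ be the minimax value of $\E(\widehat\Sigma_{ij}-\Sigma_{ij})^2$ over this class, where the expectation includes the draw of the neurons.

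\begin{thm}[Bounded Shift]\label{thm:shift}
\textup{(a)} Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\E_\pi\xi\xi^\top$ and put $\tau=\Lambda L/\min(m,n)$. Algorithm 1 satisfies
\[
\E(\tS_{ij}-\Sigma_{ij})^2\le C\tau\sum_r\min(\lambda_r,\tau)+\frac8n.
\]
In particular, $\mathcal R\le C\min(1,\tau)$.

\textup{(b)} Let $1<\Lambda\le2$, $\ell=\log(2Lbn)$ and $h=(\log\Lambda)^2L/\ell^2$. If $h\ge C$, then
\[
\mathcal R\ge c\min\Bigl\{1,\ \frac hm+\frac{h^2}{n^2}\Bigr\}.
\]
\end{thm}

Fix $\Lambda\in(1,2]$ and suppose that $h\ge C$. For $n\ge m$, the theorem determines $\mathcal R$ as $\min(1,L/m)$ up to a factor of order $\ell^2$. For all $m$ and $n$, the risk tends to zero if $L=o(\min(m,n))$, and it is bounded away from zero if $L\ge\ell^2\min(m,n)$. The patch size enters the lower bound only through the logarithm.

The proof of (b) uses only four distributions of neurons, whose leading two-dimensional eigenspaces are slightly tilted against one another. One model visits the four in cyclic order, and the other visits them in the reverse order. Each cycle rotates the leading factors by a small angle, whose sign depends on the orientation. To detect the orientation, one would have to compare the directions of successive tilts. These directions lie among many weak components, and the coupling shows that they are forgotten between one tilt and the next.

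\section{Hubs in Functional Connectivity Graphs}\label{sec:hubs}

The two-step procedure of \citet{chang2022} needs a uniform entrywise bound. Let $V_1,\dots,V_K$ be a fixed chain covering all $p\ge3$ neurons, with nonempty seams $V_k\cap V_{k+1}$. Split each session into $\lceil24\log p\rceil$ groups of $n'=\lfloor n/\lceil24\log p\rceil\rfloor\ge1$ samples. In each group, use sample second moments for jointly recorded pairs. For other pairs, use Algorithm 1 along the shortest part of the chain that joins them. Let $\widehat\Sigma$ be the entrywise median over the groups.

\begin{cor}\label{cor:max}
With $R_J$ computed from $n'$ in place of $n$, with probability at least $1-1/p$,
\[
\max_{i,j}|\widehat\Sigma_{ij}-\Sigma_{ij}|\le34\max_i\sum_{k=1}^{K-1}(R_{V_k\cap V_{k+1}})_{ii}+\frac6{\sqrt{n'}}.
\]
\end{cor}

Multi-star graphs are a leading example in \citet{chang2022}, but they are not spiked models of small rank. Indeed, if $\Sigma^{-1}=c\Id-L_0$ with $L_0\succeq0$, the leaves index a diagonal principal submatrix of $L_0$ with positive diagonal. The rank of $L_0$ is then at least the number of leaves. Corollary~\ref{cor:max} does cover these graphs.

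\begin{cor}\label{cor:tree}
Suppose that the graph of $\Sigma^{-1}$ is a tree, that $\Sigma_{ii}=1$, and that $\rho\le|\Sigma_{ij}|\le1-\rho$ on every edge. Suppose that each seam $V_k\cap V_{k+1}$ has at most $m$ neurons and contains at least $\Delta$ leaf neighbors of every non-leaf vertex. If
\[
n\ge C\rho^{-4}\log p\quad\text{and}\quad\Delta\ge C\rho^{-4}K\Bigl(1+\frac{m\log p}{n}\Bigr),
\]
then the maximum spanning tree for the weights $|\widehat\Sigma_{ij}|$ equals the true graph with probability at least $1-1/p$.
\end{cor}

The spanning tree step is that of \citet{chow1968}. The conclusion includes edges between neurons that are never recorded together, and no hub needs to lie in a seam.

\section{Discussion}\label{sec:disc}

Covariance completion from overlapping patches does not require a low-rank model. Sampling noise need not accumulate along a chain. The bias of Chained Regression grows at most linearly, and dissimilar patches can force every estimator to incur essentially that growth. In the bounded shift model, longer recordings and larger patches improve the worst case by at most logarithmic factors once $n\ge m$. The quantity to increase is the overlap.

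Several questions remain. Theorem~\ref{thm:shift} leaves a squared logarithm, and for $n<m$ it also leaves a gap between $L/n$ and $(L/n)^2$. We do not claim that the term $8/n$ in Theorem~\ref{thm:fixed}, or the condition on $\Delta$ in Corollary~\ref{cor:tree}, is sharp. Our general results concern covariances; recovering a conditional dependence graph needs further structure, as in Corollary~\ref{cor:tree}. We have not evaluated Algorithm 1 on data. Finally, it would be interesting to know whether nuclear norm penalization, which performed best on the real data of \citet{chang2022}, attains the same rates.

\newpage
\appendix
\section*{Supporting Information}

\section{Proofs for Theoretical Guarantees}

The lemmas stated in this section are proved in Section~\ref{sec:lemmas}.

\subsection{Proof of Theorem~\ref{thm:upper}}

Choose vectors $\xi_i$ with Gram matrix $\Gamma$, and orthonormal vectors $e_i$ orthogonal to all of them. Put $x_i=\xi_i+\Psi_{ii}^{1/2}e_i$. We may write each sample as $X_{s,i}=\ip{x_i}{g_s}$ with independent standard Gaussian vectors $g_s$.

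For a seam $J$, let $S=|J|^{-1}\sum_{j\in J}x_jx_j^\top$, so that $\tr S\le1$, and put $\gamma=1/16$. Represent a coefficient vector $u$ by $v=\sum_iu_ix_i$. In step (2) of Algorithm 1, the residuals $r_s=v-\sum_{j\in J}\beta_{s,j}x_j$ satisfy
\begin{equation}\label{eq:sgd}
r_0=v,\qquad r_s=(\Id-\gamma Sg_sg_s^\top)r_{s-1}.
\end{equation}
That step replaces $v$ by $Tv=v-n^{-1}\sum_{s=0}^{n-1}r_s$, where $T$ is a random linear map.

\begin{lem}[One seam]\label{lem:one}
Let $F=n^{-1}\sum_{s=0}^{n-1}(\Id-\gamma S)^s$ and $G=\Id-F$. Then $\E T=G$, $0\preceq F\preceq\Id$ and $F\preceq17(\Id+nS)^{-1}$. For fixed vectors $v,y$,
\[
\E\ip{y}{(T-G)v}^2\le\frac4n|y|^2\,v^\top Fv,\qquad \E|(T-G)v|^2\le\frac14v^\top Fv.
\]
\end{lem}

\begin{lem}[Products of contractions]\label{lem:union}
Let $0\preceq F_k\preceq\Id$ and $\Pi=(\Id-F_L)\cdots(\Id-F_1)$. For all $x,y$,
\[
|\ip{y}{(\Id-\Pi)x}|\le2\Bigl(\sum_kx^\top F_kx\Bigr)^{1/2}\Bigl(\sum_ky^\top F_ky\Bigr)^{1/2}.
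\]
\end{lem}

\paragraph{Variance.} Let $T_k,G_k,F_k,S_k$ correspond to $J_k$. The $T_k$ are independent because they use different sessions. Put $v_0=x_i$, $v_k=T_kv_{k-1}$ and $\Pi=G_L\cdots G_1$. Since $|G_kv|^2\le|v|^2-v^\top F_kv$, Lemma~\ref{lem:one} gives
\[
\E|v_k|^2\le\E|v_{k-1}|^2-\tfrac34\,\E\,v_{k-1}^\top F_kv_{k-1}.
\]
Hence $\E|v_L|^2\le1$ and $\sum_k\E\,v_{k-1}^\top F_kv_{k-1}\le4/3$. The terms in
\[
v_L-\Pi x_i=\sum_kG_L\cdots G_{k+1}(T_k-G_k)v_{k-1}
\]
are martingale differences, and each $G_k$ is a contraction. Lemma~\ref{lem:one} therefore yields $\Var\ip{x_j}{v_L}\le16/(3n)$. Given $v_L$, the output $\tS_{ij}$ has mean $\ip{x_j}{v_L}$ and variance at most $2|v_L|^2/n$. The total variance is at most $16/(3n)+2/n\le8/n$.

\paragraph{Bias.} For $i\in A\cup A'$, the vector $e_i$ is orthogonal to every seam vector, so $G_ke_i=0$. Thus
\begin{equation}\label{eq:bias}
\Sigma_{ij}-\E\tS_{ij}=\ip{\xi_j}{(\Id-\Pi)\xi_i},\qquad i\in A,\ j\in A'.
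\end{equation}
By the Woodbury identity, $\xi^\top(\Id+nS_k)^{-1}\xi=\alpha^\top R_{J_k}\alpha$ for $\xi=\sum_i\alpha_i\xi_i$. Now apply Lemma~\ref{lem:union} with $F_k\preceq17(\Id+nS_k)^{-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{lem}\label{lem:sv}
If $Y,Y'\succeq0$ and $|\alpha^\top B\beta|^2\le(\alpha^\top Y\alpha)(\beta^\top Y'\beta)$ for all $\alpha,\beta$, then $s_{2j-1}(B)^2\le\lambda_j(Y)\lambda_j(Y')$ for all $j$.
\end{lem}

\paragraph{Upper bound.} Let $B=q^{-1}(\E\tS-\Sigma)_{A,A'}$. Theorem~\ref{thm:upper} gives $\|B\|\le34L\eta$. Equation \eqref{eq:bias}, the bound $\|\Id-\Pi\|\le2$ and Lemma~\ref{lem:sv} give $s_{2j-1}(B)\le2\mu_j$. Therefore
\[
\|B\|_F^2\le2\sum_js_{2j-1}(B)^2\le C\sum_j\min(\mu_j,L\eta)^2.
\]
The variance adds at most $8/n$.

\medskip
Both lower bounds use the following vectors. On complex spaces, $\ip{x}{y}=\sum_a\bar x_ay_a$. We regard such a space as Euclidean through $\re\ip{x}{y}$.

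\begin{lem}[Geometric phase]\label{lem:phase}
Let $t_*\ge2$ be an integer and $0<\chi\le\pi/(4t_*)$. Define $\varphi\in(0,\pi/2)$ by $\tan^2\varphi=\tan\chi$, and put
\[
\psi_t=e^{-\ii t\chi}(\cos\varphi,\ \ii^t\sin\varphi)\in\mathbb C^2,\qquad t\in\mathbb Z.
\]
Then:
\textup{(i)} $\ip{\psi_t}{\psi_{t+1}}$ is real;
\textup{(ii)} $\sin^2\varphi\le2\chi$ and $1-|\ip{\psi_t}{\psi_{t'}}|^2\le5\chi$ for all $t,t'$;
\textup{(iii)} $|\im\ip{\psi_0}{\psi_{t_*}}|\ge t_*\chi/4$.
\end{lem}

\paragraph{Two covariances.} Give each neuron a level. Put $t(i)=0$ on $A$. Otherwise, let $t(i)$ be one plus the smallest distance from $V_1$ to a patch containing $i$. Levels within a patch differ by at most one, and $t(i)=L+1$ on $A'$.

For each $r\le q/2$ with $\mu_{2r}>0$, let $\psi^{r}_t$ be given by Lemma~\ref{lem:phase} with $t_*=L+1$ and
\[
\chi_r=\min\Bigl\{\frac{\pi}{4(L+1)},\ \frac{\eta}{5\mu_{2r}}\Bigr\}.
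\]
Call $r$ \emph{strong} if $\mu_{2r}>\eta$. We choose real numbers $\varepsilon_{i,a}$, $1\le a\le q$, as follows. On each of $A$ and $A'$, they form $\sqrt q$ times the orthogonal discrete cosine matrix, so $|\varepsilon_{i,a}|\le\sqrt2$. For other neurons, $\varepsilon_{i,2r-1}$ and $\varepsilon_{i,2r}$ are signs if $r$ is strong, and are zero otherwise. Put $\zeta_{i,r}=\varepsilon_{i,2r-1}+\ii\varepsilon_{i,2r}$ and
\[
x_i^+=\bigoplus_r\sqrt{\mu_{2r}/2}\;\zeta_{i,r}\,\psi^r_{t(i)},\qquad
x_i^-=\bigoplus_r\sqrt{\mu_{2r}/2}\;\zeta_{i,r}\,\overline{\psi^r_{t(i)}}.
\]
Let $\Sigma^\pm$ be the real Gram matrices of these vectors. By Lemma~\ref{lem:phase}(i), they agree on every patch.

\paragraph{Membership in the class.} We have $|x_i^\pm|^2\le2\sum_r\mu_{2r}\le1$. The nonzero eigenvalues of $\Sigma^\pm_{A,A}/q$ and $\Sigma^\pm_{A',A'}/q$ are the numbers $\mu_{2r}/2$, each repeated twice. This verifies the spectral condition.

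Each seam $J$ has a subset $J'$ of size at least $|J|/2$ on which the level is a constant $t'$. We use Theorem 5.39 of \citet{vershynin2010}: an $N\times d$ matrix of independent random signs has least singular value at least $\sqrt N-C\sqrt d-s$ with probability at least $1-2e^{-cs^2}$. There are at most $K^2$ seams and at most $|\{j:\mu_j>\eta\}|$ strong coordinates. By the assumption on $m$, the signs can be fixed so that, for every seam, $|J'|^{-1}\sum_{i\in J'}\varepsilon_i\varepsilon_i^\top\succeq\Id/2$ on the strong coordinates.

Let $P_{r,t}$ be the projection onto the complex line through $\psi^r_t$. For $\Sigma^+$, the second moment matrix of the seam then satisfies
\[
S\succeq\bigoplus_{r\text{ strong}}(\mu_{2r}/8)P_{r,t'}.
\]
The second moment matrix of either target set is $M=\bigoplus_r(\mu_{2r}/2)P_{r,t}$, with $t\in\{0,L+1\}$. We must show that $\|M^{1/2}(\Id+nS)^{-1}M^{1/2}\|\le\eta$. Replace $S$ by its block diagonal lower bound. A block that is not strong contributes at most $\mu_{2r}/2\le\eta$. By Lemma~\ref{lem:phase}(ii), a strong block contributes at most
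\[
\frac{\mu_{2r}}2\Bigl(\frac{8}{n\mu_{2r}}+5\chi_r\Bigr)\le\frac4n+\frac\eta2\le\eta.
\]
The same calculation applies to $\Sigma^-$.

\paragraph{Separation.} Put $\kappa_r=\im\ip{\psi^r_0}{\psi^r_{L+1}}$. Lemma~\ref{lem:phase}(iii) gives $\mu_{2r}|\kappa_r|\ge\min(\mu_{2r},L\eta)/20$. By orthogonality of the cosine matrices and the inequality $\mu_{2r}\ge\mu_{2r+1}$,
\[
q^{-2}\|(\Sigma^+-\Sigma^-)_{A,A'}\|_F^2=2\sum_r\mu_{2r}^2\kappa_r^2\ge\frac1{400}\sum_{j=2}^q\min(\mu_j,L\eta)^2.
\]
The data have the same law under $\Sigma^+$ and $\Sigma^-$. Every estimator thus has risk at least one quarter of this quantity under one of them. \qed

\subsection{Proof of Theorem~\ref{thm:shift}(a)}

Put $N=\min(m,n)$ and $M=\E_\pi\xi\xi^\top$. Define
\[
Q_k=\Bigl(\Id+\frac Nm\sum_{a\in J_k}\xi_a\xi_a^\top\Bigr)^{-1}.
\]
The next lemma is a leave-one-out estimate of the kind used by \citet{mourtada2022}.

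\begin{lem}\label{lem:loo}
Let $Y_k=M^{1/2}Q_kM^{1/2}$. Then
\[
\|\E Y_k\|\le\frac{4\Lambda}N,\qquad \E\|Y_k\|_F^2\le\frac{4\Lambda}N\sum_r\min\Bigl(\lambda_r,\frac{4\Lambda}N\Bigr).
\]
\end{lem}

Apply Theorem~\ref{thm:upper} conditionally on the neurons, with $\Psi_{aa}=\sigma_a^2$. The variance is at most $8/n$. By \eqref{eq:bias}, the bias is $-\xi_j^\top B\xi_i$, where $B$ is the compression of $\Id-\Pi$ to the loading space. This matrix depends only on the seams. Averaging the squared bias over the two targets gives $\|M^{1/2}BM^{1/2}\|_F^2$.

For $\xi$ in the loading space, the inequality $\sigma_a^2+m/n\le2m/N$ gives
\[
\xi^\top(\Id+nS_k)^{-1}\xi=\min_\beta\Bigl\{\Bigl|\xi-\sum_{a\in J_k}\beta_a\xi_a\Bigr|^2+\sum_{a\in J_k}\Bigl(\sigma_a^2+\frac mn\Bigr)\beta_a^2\Bigr\}\le2\,\xi^\top Q_k\xi.
\]
Let $Y=\sum_kY_k$. Lemmas~\ref{lem:one}--\ref{lem:sv} and the bound $\|B\|\le2$ yield
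\[
s_{2r-1}(M^{1/2}BM^{1/2})\le\min\{68\lambda_r(Y),\,2\lambda_r\}.
\]
By the Hoffman--Wielandt inequality,
\[
\|M^{1/2}BM^{1/2}\|_F^2\le C\sum_r\min\{\lambda_r(\E Y),\lambda_r\}^2+C\|Y-\E Y\|_F^2.
\]
Lemma~\ref{lem:loo} gives $\|\E Y\|\le4\tau$. Independence of the seams gives $\E\|Y-\E Y\|_F^2\le\sum_k\E\|Y_k\|_F^2$. Both terms are therefore at most $C\tau\sum_r\min(\lambda_r,\tau)$ in expectation. The last assertion follows from $\sum_r\lambda_r\le1$, $1/n\le\tau$, and the fact that the zero estimator has risk at most one. \qed

\subsection{Proof of Theorem~\ref{thm:shift}(b)}

\begin{lem}[Discarding the unseen part of a rotation]\label{lem:erase}
For a unitary matrix $W$ and an orthogonal projection $P$, there is a unitary $W'$ with $W'P=WP$ and $\|W'-\Id\|_F^2\le3\|(W-\Id)P\|_F^2$.
\end{lem}

\paragraph{Parameters.} Let $C_1$ be a large constant, chosen at the end. Put $\delta=\log\Lambda$ and $k_*=\lceil C_1\ell\rceil$. Let $t_*$ be the largest multiple of four with $(t_*-1)(k_*+1)\le L$. If the constant in the hypothesis $h\ge C$ is large enough in terms of $C_1$, then $t_*\ge4$ and $t_*\ge cL/(C_1\ell)$. For an integer $1\le d\le m$, also chosen at the end, set
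\[
D=\lceil6\min(m/d,n)\rceil,\qquad \chi=\min\Bigl\{\frac\pi{4t_*},\ \frac{\delta^2}{512\,C_1D\ell}\Bigr\}.
\]
Take $\psi_t$ from Lemma~\ref{lem:phase}, and embed $\mathbb C^2$ in $\mathbb C^{D+1}$ as the first two coordinates.

Divide the seams into $t_*-1$ consecutive stretches of at least $k_*+1$ seams each, and give them levels $1,\dots,t_*-1$. Target $i$ has level $0$ and target $j$ has level $t_*$. The other neurons of $V_k$ outside the seams have the level of $J_{k+1}$, or level $t_*$ if $k=L$.

\paragraph{Step 1: two models in the class.} For a unit vector $\psi$, let $\nu_\psi$ be the law on the unit sphere of $\mathbb C^{D+1}$ with density proportional to $\exp(2D|\ip\psi x|^2)$. It depends only on the complex line through $\psi$, and a unitary $U$ maps $\nu_\psi$ to $\nu_{U\psi}$.

Write $x=a\psi+z$ with $z\perp\psi$. Given $|a|$, the phase of $a$ and the direction of $z$ are independent and uniform. The variable $1-|a|^2$ has density proportional to $y^{D-1}e^{-2Dy}$ on $[0,1]$. This is a truncated gamma law with mean at most $1/2$, so $\E|a|^2\ge1/2$.

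The loading space is the orthogonal sum of $d$ copies of $\mathbb C^{D+1}$, called classes. Each neuron chooses a class uniformly, and has $\sigma^2=1/2$ and $\xi=x/\sqrt2$ in that class. For a neuron of level $t$, we draw $x\sim\nu_{\psi_t}$ in model $+$, and $x\sim\nu_{\bar\psi_t}$ in model $-$. Since $\bar\psi_t=\psi_{-t}$, both models use the same four laws, indexed by $t$ modulo four. Both targets have law $\nu_{\psi_0}$ within their classes.

To bound the density ratios, condition each of the four laws on
\[
\Omega=\bigl\{|x_2|\le2\sqrt{C_1\ell/D}\bigr\},
\]
where $x_2$ is the second coordinate. Multiplication of $x_2$ by $\ii$ permutes the laws and preserves $\Omega$, so the normalizing constants are equal. On $\Omega$, the logarithm of any of the density ratios is at most
\[
2D\cdot4\sin\varphi\,|x_2|\le16D\sqrt{2\chi}\sqrt{C_1\ell/D}\le\delta.
\]
Both conditioned models therefore belong to the class.

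The conditioning has little effect. We have $|x_2|\le\sin\varphi+|z_2|$ and $\sin\varphi\le\sqrt{C_1\ell/D}$. A coordinate of a uniform unit vector in $\mathbb C^D$ has squared modulus above $s$ with probability $(1-s)_+^{D-1}\le e^{-sD/2}$. Thus each neuron falls outside $\Omega$ with probability at most $e^{-C_1\ell/2}$. We work with the unconditioned models and account for this probability in Step 3.

\paragraph{Step 2: the coupling.} Let $\mathcal G_k$ be the $n$ standard Gaussian vectors, in the loading space, that drive session $k$. The recording of a neuron with vector $x$ at a sample $g$ is
\[
(\re\ip xg+\omega)/\sqrt2,
\]
where the $\omega$ are independent standard normal variables. Arrange the independent random objects of model $+$ in the order
\[
\{i\},\ \mathcal G_0,\ J_1,\ \mathcal G_1,\ J_2,\ \dots,\ J_L,\ \mathcal G_L,\ \{j\}.
\]
Only adjacent objects interact in the data. The remaining neurons of $V_k$ interact only with $\mathcal G_k$. Give $\mathcal G_k$ the level of the object preceding it.

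We apply to each object a unitary $U$, separately in each class. It will depend only on earlier objects, and at level $t$ it will satisfy $U\psi_t=\bar\psi_t$. The remaining neurons of $V_k$ receive the unitary of the object following $\mathcal G_k$. Conditionally on the past, each transformed object has its law under model $-$. The transformed system is therefore exactly model $-$.

We describe the unitaries in one class. By Lemma~\ref{lem:phase}(i), there is a unitary $U^{(t)}$ that maps $\psi_t$ to $\bar\psi_t$ and $\psi_{t+1}$ to $\bar\psi_{t+1}$, and is the identity outside $\mathbb C^2$. Use $U^{(0)}$ for both objects of level $0$. Use $U^{(t-1)}$ for the first object of level $t\ge1$.

Within a level $1\le t<t_*$, write the current unitary as $U^{(t)}W$. Initially $W=(U^{(t)})^{-1}U^{(t-1)}$, which fixes $\psi_t$ and satisfies $\|W-\Id\|_F^2\le8$. To pass to the next object of that level, replace $W$ by a unitary $W'$ closest to $\Id$ in Frobenius norm, among those that fix $\psi_t$ and agree with $W$ on the current object. Ties are broken measurably. Since consecutive unitaries agree on the current object, its inner products with the next object are preserved. So are its inner products with any remaining neurons that share the next unitary.

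Let $P$ project onto the complex span of the current object's components in $\psi_t^\perp$. It is independent of $W$, and its law is invariant under the unitaries of $\psi_t^\perp$. Hence
\[
\E\bigl[\|(W-\Id)P\|_F^2\bigm|W\bigr]=\frac{\E\rank P}{D}\,\|W-\Id\|_F^2.
\]
For a seam, $\E\rank P\le m/d$, and for a session, $\rank P\le n$. No update increases $\|W-\Id\|_F$, because $W$ is itself a candidate. By Lemma~\ref{lem:erase}, applied in $\psi_t^\perp$, a seam and a session together multiply $\E\|W-\Id\|_F^2$ by at most
\[
3\min(m/d,n)/D\le1/2.
\]
The last object of the level is a session $\mathcal G_k$, and its unitary $U^{(t)}W$ thus satisfies
\begin{equation}\label{eq:forget}
\E\|W-\Id\|_F^2\le8\cdot2^{-k_*}.
\end{equation}

\paragraph{Step 3: the data agree.} Inner products can change only at the end of a level. There a sample $g$ receives $U^{(t)}W$, while a neuron $y$ of the next level receives $U^{(t)}$. The change is $\re\ip{y}{(W-\Id)g}$. The matrix $W$ is independent of $g$ and $y$, so \eqref{eq:forget} bounds the second moment of the change by $8\cdot2^{-k_*}$. At most $nb$ entries change at the end of each level.

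The total variation distance between two Gaussian vectors with identity covariance is at most the distance between their means. Conditionally on all loadings and samples $g$, we can therefore couple the private noises so that the two data sets coincide, except with overall probability at most $L(8nb\,2^{-k_*})^{1/2}$.

Each model contains at most $2Lb$ neurons. Adding the effect of conditioning on $\Omega$, we obtain a coupling of the two conditioned models with the following property. Outside an event of probability
\[
\epsilon\le4Lb\,e^{-C_1\ell/2}+L(8nb\,2^{-k_*})^{1/2}\le4e^{(1-C_1/3)\ell},
\]
their data coincide, and their target covariances equal those of Step 2.

\paragraph{Step 4: the targets differ.} Let $\Delta_{ij}$ be the difference between the two target covariances of Step 2, so $|\Delta_{ij}|\le1$. With probability $1/d$ the targets share a class. In that case their vectors are $x=a\psi_0+z$ and $y=a'\psi_{t_*}+z'$, and
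\[
\Delta_{ij}=\tfrac12\re\bigl(\ip xy-\ip{U^{(0)}x}{U^{(t_*-1)}y}\bigr).
\]
Both unitaries here are deterministic. Given $(a,a')$, the vectors $z,z'$ are independent and centered. The conditional mean of $\Delta_{ij}$ is thus $-\im(\bar aa')\,\im\ip{\psi_0}{\psi_{t_*}}$. Since $\E(\im\bar aa')^2=\E|a|^2\,\E|a'|^2/2\ge1/8$, Jensen's inequality and Lemma~\ref{lem:phase}(iii) give
\[
\E\Delta_{ij}^2\ge\frac{(t_*\chi)^2}{128\,d}\ge\frac{c}{C_1^4\,d}\min\Bigl(1,\frac hD\Bigr)^2.
\]
As $h\ge1$, $d\le b$ and $D\le7n$, the right side is at least $cC_1^{-4}e^{-2\ell}$. Fix $C_1$ so large that this exceeds $2\epsilon$ for all $\ell\ge\log2$.

When the data coincide, the two squared errors of any estimator sum to at least $\Delta_{ij}^2/2$. Hence
\[
\mathcal R\ge\tfrac14\bigl(\E\Delta_{ij}^2-\epsilon\bigr)\ge\frac cd\min\Bigl(1,\frac hD\Bigr)^2.
\]
Taking $d=1$ gives $\mathcal R\ge c\min(1,h/n)^2$. Taking $d=\lceil m/h\rceil\le m$ gives $D\le7h$ and $\mathcal R\ge c\min(1,h/m)$. Together these prove (b). \qed

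\subsection{Proofs of Corollaries~\ref{cor:max} and~\ref{cor:tree}}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
For a pair that is never recorded together, minimality of the route ensures that neither neuron lies in its seams. By Theorem~\ref{thm:upper} and Chebyshev's inequality, each group's estimate meets the stated bound with probability at least $3/4$. The same holds for jointly recorded pairs. By Hoeffding's inequality, the median fails with probability at most $\exp(-\lceil24\log p\rceil/8)\le p^{-3}$. A union bound over the pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tree}]
A leaf $i$ attached to a vertex $w$ satisfies $X_i=\Sigma_{iw}X_w+\text{independent noise}$. Let $\Psi$ contain these noise variances, with zeros at the other vertices. Then $(R_J)_{ii}\le(R_J)_{ww}$. In \eqref{eq:ridge}, predict $X_w$ with coefficients $1/(\Delta\Sigma_{aw})$ on $\Delta$ of its leaves $a\in J$. This gives
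\[
(R_J)_{ww}\le\frac{1+m/n'}{\Delta\rho^2}.
\]
Under the hypotheses, the bound of Corollary~\ref{cor:max} is less than $\rho^2/2$.

Correlations multiply along paths of a Gaussian tree. The absolute correlation of a non-edge is therefore at least $\rho^2$ below that of every edge on the path between its endpoints. These strict inequalities survive estimation, so the true tree is the unique maximum spanning tree.
\end{proof}

\section{Proofs of Supporting Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
On an eigenvector of $S$ with eigenvalue $\lambda$, the eigenvalue of $F$ lies between $0$ and $\min\{1,16/(n\lambda)\}\le17/(1+n\lambda)$.

Put $\zeta_s=(g_sg_s^\top-\Id)r_{s-1}$. These are martingale differences with conditional covariance
\[
|r_{s-1}|^2\Id+r_{s-1}r_{s-1}^\top\preceq2|r_{s-1}|^2\Id.
\]
Solving \eqref{eq:sgd} gives
\[
r_s=(\Id-\gamma S)^sv-\sum_{a=1}^s(\Id-\gamma S)^{s-a}\gamma S\zeta_a.
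\]
Let $w=\sum_{s=0}^{n-1}\E|r_s|^2$. Since $\gamma^2S^2\sum_{a\ge0}(\Id-\gamma S)^{2a}\preceq\gamma S$ and $\tr S\le1$, we obtain $w\le n\,v^\top Fv+2\gamma w$. Thus $w\le2n\,v^\top Fv$.

Averaging the formula for $r_s$ shows that
\[
(T-G)v=\frac1n\sum_{a=1}^{n-1}H_a\zeta_a,\qquad H_a=\Id-(\Id-\gamma S)^{n-a}.
\]
In particular $\E T=G$. We have $0\preceq H_a\preceq\Id$ and $\|H_a\|_F^2\le\tr H_a\le\gamma n$. The two second moments in the lemma are therefore at most $2|y|^2w/n^2$ and $2\gamma w/n$, respectively. Substituting the bound for $w$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
Let $v_0=x$, $v_k=(\Id-F_k)v_{k-1}$ and $f_k=x-v_k$. Then $f_k=(\Id-F_k)f_{k-1}+F_kx$. Convexity of the square, in an eigenbasis of $F_k$, gives
\[
|f_k|^2\le|f_{k-1}|^2-f_{k-1}^\top F_kf_{k-1}+x^\top F_kx.
\]
Since $f_0=0$, summation gives $\sum_kf_{k-1}^\top F_kf_{k-1}\le\sum_kx^\top F_kx$. By the triangle inequality, $\sum_kv_{k-1}^\top F_kv_{k-1}\le4\sum_kx^\top F_kx$. Finally, apply the Cauchy--Schwarz inequality to $\ip y{(\Id-\Pi)x}=\sum_ky^\top F_kv_{k-1}$.
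\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sv}]
Let $Q$ and $Q'$ be the projections orthogonal to the leading $j-1$ eigenvectors of $Y$ and $Y'$. Then $\|QBQ'\|^2\le\lambda_j(Y)\lambda_j(Y')$, and $B-QBQ'$ has rank at most $2j-2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
We have
\[
\ip{\psi_t}{\psi_{t+s}}=e^{-\ii s\chi}\cos^2\varphi\,(1+\ii^s\tan\chi).
\]
For $s=1$ this equals $\cos^2\varphi/\cos\chi$, proving (i). Its modulus is always at least $\cos2\varphi$. Since $\chi\le\pi/8$, we have $\sin^2\varphi\le\tan\chi\le1.06\chi$ and $\sin^22\varphi\le4\tan\chi\le5\chi$, proving (ii). Finally, $\cos^2\varphi\ge0.7$ and $\sin(t_*\chi)\ge0.9t_*\chi$, so
\[
|\im\ip{\psi_0}{\psi_{t_*}}|\ge\cos^2\varphi\,\bigl(\sin(t_*\chi)-\tan\chi\bigr)\ge0.7\,(0.9t_*-1.06)\chi\ge t_*\chi/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Drop the index $k$ and label the seam loadings $\xi_1,\dots,\xi_m$. Draw another loading $\xi_0$ from the same law, and let $Q'=(Q^{-1}+(N/m)\xi_0\xi_0^\top)^{-1}\preceq Q$. For fixed $v$, the Sherman--Morrison formula gives $|\xi_0^\top Qv|\le2|\xi_0^\top Q'v|$. By exchangeability,
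\[
\E(\xi_0^\top Qv)^2\le\frac4{m+1}\E\sum_{a=0}^m(\xi_a^\top Q'v)^2\le\frac4N\,\E\,v^\top Q'v\le\frac4N\,\E\,v^\top Qv.
\]
The density bound implies $M\preceq\Lambda\,\E\xi_0\xi_0^\top$. Hence $\E\,QMQ\preceq(4\Lambda/N)\E Q$.

For $v=M^{1/2}u$ with $|u|=1$, it follows that
\[
\E\,v^\top Qv\le\E|M^{1/2}Qv|\le\bigl((4\Lambda/N)\,\E\,v^\top Qv\bigr)^{1/2}.
\]
This proves $\|\E Y_k\|\le4\Lambda/N$. Also $\E\|Y_k\|_F^2=\tr(M\,\E\,QMQ)\le(4\Lambda/N)\tr\E Y_k$. Since $\E Y_k\preceq M$, its $r$th eigenvalue is at most $\min(\lambda_r,4\Lambda/N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erase}]
Let $P'=WPW^*$, $Q=\Id-P$ and $Q'=\Id-P'$. Define $W'=W$ on the range of $P$. On the range of $Q$, let $W'$ be a unitary polar factor of the map $Q':\operatorname{range}Q\to\operatorname{range}Q'$. Then $W'$ is unitary. The singular values of $Q'Q$ are at most one, so
\[
\|(W'-\Id)Q\|_F^2=2(\rank Q-\|Q'Q\|_*)\le2(\rank Q-\|Q'Q\|_F^2)=2\|P'Q\|_F^2.
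\]
Moreover, $\|P'Q\|_F=\|Q(W-\Id)P\|_F\le\|(W-\Id)P\|_F$. Adding $\|(W'-\Id)P\|_F^2=\|(W-\Id)P\|_F^2$ proves the claim.
\end{proof}

\end{document}
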